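# Bounding the Error of Shapley Value Approximation with Optimally Chosen Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value of an $n$-player game is commonly approximated by averaging marginal contributions over $m$ permutations shared by all players. For random permutations, Hoeffding's inequality bounds the error of every player $i$ by $O(r_i\sqrt{\ln n/m})$, where $r_i$ is the range of that player's marginal contributions. We ask how far this can be improved when the permutations, and non-negative weights summing to one, are chosen with complete knowledge of the game. We show that (i) relative to each player's *own* range, the bound is optimal up to a constant factor whenever $\ln n\le m\le n^{1/2-\eta}$, for any fixed $\eta>0$; whereas (ii) relative to the *largest* range $r$, the Monte Carlo rate can always be beaten, since every game has $m$ permutations with error $O(r(\ln^2 n/m)^{2/3})$. Finally, we show that (iii) every convex or concave game has $m$ permutations with error at most $r_i/m$ for each player, and that this is sharp. The upper bounds are existence results. The lower bound concerns estimates of the above form, rather than arbitrary query algorithms.

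## 1 Introduction

The Shapley value [16] divides the worth of a coalition by giving each player its average marginal contribution over all joining orders. Since there are $n!$ orders, the average is usually taken over a much smaller number, $m$, of them. Castro *et al.* [4] analysed this method for random permutations, and Maleki *et al.* [11] supplied bounds for finite samples. In particular, if the marginal contributions of a player have range $r_i$, then $\lceil r_i^2\ln(2/\delta)/(2\epsilon^2)\rceil$ permutations give error at most $\epsilon$ with probability at least $1-\delta$. Their algorithm uses the same permutations for all players. Maleki *et al.* describe the resulting error as $O(r/m)$, although their sample size corresponds to $O(r/\sqrt m)$.

Independent sampling cannot achieve the faster of these two rates. However, the permutations need not be independent, or even random, and considerable effort has gone into choosing them better [13]. This raises a question that precedes the design of any algorithm: does a given game *have* $m$ permutations that are substantially better than random ones? Equivalently, how small can a lottery over joining orders be, if it must give every player nearly its Shapley value?

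Arguments based on hiding information from an algorithm cannot answer this question, because the permutations may depend on the entire game. For a single player, two suitably weighted permutations always give the exact value. The difficulty lies in serving all players at once. Our results are as follows:

- We construct, for each fixed $\eta>0$ and all large $n$, a monotone game in which no choice of permutations improves on Hoeffding's bound by more than a constant factor. For every $m\le n^{1/2-\eta}$, every convex combination of $m$ permutations underpays some player $i$ by $\Omega(r_i\min\{1,\sqrt{\ln n/m}\})$. Thus both the square root and the logarithm from the union bound are necessary.

- We show that the answer changes when errors are measured against the largest range $r$, which is what determines the sample size in Algorithm 1 of [11]. For $0<\epsilon\le r$, every game has $O((r/\epsilon)^{3/2}\ln^2 n)$ permutations whose unweighted average is within $\epsilon$ of the Shapley value for all players. No structure is assumed of the game.

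- We show that in convex and concave games, the best $m$ permutations have error at most $r_i/m$ for every player. The constant cannot be improved.

Note that the last two results assert that good permutations exist; we do not claim that they can be found with few evaluations of the game. Also note that the first result does not cover negative weights, or methods that sample coalitions instead of shared permutations, such as the stratified algorithm of [11] or the method of [9].

Section 2 fixes the notation, and Section 3 reviews earlier work and the inequalities that we use. Section 4 proves the two bounds for general games, and Section 5 treats convex games. Section 6 lists the questions that remain open.

## 2 Preliminaries

A game consists of a set $N$ of $n\ge2$ players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. The *marginal contribution* of player $i$ at a coalition $C$ is
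$$g_i(C)=v(C\cup\{i\})-v(C\setminus\{i\}).$$
Its *range* is $r_i=\max_C g_i(C)-\min_C g_i(C)$, and we write $r=\max_i r_i$. The game is *monotone* if all $g_i$ are non-negative. It is *convex* if $v(C\cup C')+v(C\cap C')\ge v(C)+v(C')$ for all $C,C'$, and *concave* if $-v$ is convex.

For a permutation $\pi$ of $N$, let $P_i^\pi$ be the set of predecessors of $i$. The *marginal vector* $x^\pi$ has coordinates $x_i^\pi=g_i(P_i^\pi)$. The Shapley value $\phi$ is the average of all marginal vectors, and their convex hull, $W$, is the *Weber set* [21]. An *$m$-permutation estimate* is any vector
$$\hat\phi=\sum_{t=1}^m\lambda_t x^{\pi_t},\qquad \lambda_t\ge0,\qquad \sum_{t=1}^m\lambda_t=1.$$
Repetitions are allowed, and the estimate is *unweighted* if all $\lambda_t=1/m$. Adding an additive game to $v$ changes neither the ranges nor $\hat\phi-\phi$.

A uniform permutation is obtained by sorting independent *arrival times* $\tau_i$, each uniform on $[0,1]$. Let $\mathbb E_p$ denote expectation over a coalition that contains each player independently with probability $p$. Conditioning on $\tau_i=p$ gives Owen's formula [15]:
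$$\phi_i=\int_0^1\mathbb E_p[g_i]\,dp. \tag{1}$$

We write $x_+=\max\{x,0\}$ and $[x]_w=\max\{-w,\min\{x,w\}\}$. The $i$th unit vector is $e_i$, and $\|\cdot\|$ without a subscript is the Euclidean norm.

## 3 Related Work

We first discuss work on selecting permutations, and then work on sparse convex combinations of general vectors. We end the section by stating the results on which our proofs rely.

### 3.1 Selecting permutations for the Shapley value

Mitchell *et al.* [13] study antithetic sampling, kernel herding, Bayesian quadrature and quasi-Monte Carlo rules on permutations. They report a rate of $O(1/m)$ for herding, with a constant that depends on the game and the number of players. Our lower bound applies to every such rule with non-negative weights summing to one. For instance, it implies that a guarantee of the form $\kappa_n r_i/m$, valid for all games, players and $m$, requires $\kappa_n\ge n^{1/4-o(1)}$.

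Another line of work bounds the number of oracle queries from below. Bachrach *et al.* [1] do so for approximating power indices, and Uribarri and Matakos [20] for exact values in games of bounded interaction order. Such bounds place no restriction on a method that already knows the game.

### 3.2 Sparse convex combinations

Our question is an approximate Carathéodory problem for the point $\phi\in W$. For arbitrary bounded vectors, the sampling bound is known to be optimal, by the random constructions of Klein and Young [8] and Mirrokni *et al.* [12]. These constructions choose all the vectors independently. In a game, by contrast, the $n!$ vectors are determined by $2^n$ numbers, and any player can be moved to any position. Indeed, Theorem 2 below shows that their lower bound has no analogue for the Shapley value under a common range.

On the positive side, rounding with Spencer's theorem [18] gives error $O(r_i\sqrt n/m)$, which improves on $m^{-1/2}$ only when $m$ exceeds $n$. To our knowledge, no exponent better than $1/2$ was previously known for general games with only a polylogarithmic dependence on $n$.

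Several of our techniques are borrowed. Lemma 1 uses the standard Gaussian change of measure. Lemma 3 treats marginal contributions as a flow on the hypercube, as Stern and Tettenhorst [19] do, and bounds a discrete second-order Riesz transform through martingales, as Domelevo and Petermichl [5] do. In Lemma 5, the device of appending unit vectors to the input of the Gram–Schmidt walk is due to Harshaw *et al.* [6]. Section 5 combines the extreme-point proof of the Shapley–Folkman lemma with rounding along a forest, in the manner of Lenstra *et al.* [10]; see [14] for related results on integer points.

### 3.3 Concentration inequalities

Hoeffding's inequality [7] states that if $S$ is a sum of independent variables confined to intervals of lengths $\rho_t$, then
$$\Pr(|S-\mathbb ES|\ge s)\le2\exp\Big(-2s^2\big/\sum\nolimits_t\rho_t^2\Big).$$
It also holds for sampling without replacement from a bounded population. Any $y\in W$ is the mean of a distribution on marginal vectors. Hence, by a union bound, there are permutations $\pi_1,\dots,\pi_m$ with
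$$\Big|\frac1m\sum_t x_i^{\pi_t}-y_i\Big|\le r_i\sqrt{\frac{\ln(4n)}{2m}}\qquad\text{for all } i. \tag{2}$$
For $y=\phi$, this is the simultaneous form of the bound in [11].

Bernstein's inequality concerns a sum of independent centred variables, each at most $b$ in absolute value, with total variance at most $V$. The sum exceeds $\sqrt{2V\ell}+b\ell$ in absolute value with probability at most $2e^{-\ell}$.

Burkholder's inequality [3] states that if $d_0,d_1,\dots$ are the initial value and the differences of a finite real martingale, $\theta_j\in[-1,1]$ are constants, and $\gamma\ge2$, then
$$\Big\|\sum_j\theta_jd_j\Big\|_{L^\gamma}\le(\gamma-1)\Big\|\sum_jd_j\Big\|_{L^\gamma}. \tag{3}$$

Finally, given vectors $w_1,\dots,w_b$ of norm at most one, the Gram–Schmidt walk of Bansal *et al.* [2, Theorem 1.3] produces random signs $\sigma_t\in\{-1,1\}$ such that $\sum_t\sigma_tw_t$ is $\sqrt{40}$-subgaussian. In particular,
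$$\mathbb E\sum_t\sigma_tw_t=0,\qquad \mathbb E\Big\langle\theta,\sum_t\sigma_tw_t\Big\rangle^2\le40\|\theta\|^2\quad\text{for every }\theta. \tag{4}$$

## 4 Optimally Chosen Permutations in General Games

In this section, we bound the error of the best $m$-permutation estimate in two cases: when it is measured against each player's own range (Section 4.1), and when it is measured against the largest range (Section 4.2).

### 4.1 Bounding the error relative to each player's own range

The following theorem shows that (2) is optimal.

**Theorem 1.** *Fix $0<\eta<1/2$. There are $c>0$ and $n_0$, depending only on $\eta$, such that for every $n\ge n_0$ some monotone $n$-player game has the following properties. All but at most $n^\eta$ players have $r_i\le1$. For every $m\le n^{1/2-\eta}$ and every $m$-permutation estimate $\hat\phi$, some player with $r_i\le1$ satisfies*
$$\phi_i-\hat\phi_i\ge c\,\epsilon_m,\qquad\text{where }\ \epsilon_m=\min\Big\{1,\sqrt{\tfrac{\ln n}{m}}\Big\}.$$

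Together with (2), this shows that for large $n$ and $n^{-1/4+\eta}\le\epsilon<c$, the worst-case number of permutations needed for error $\epsilon r_i$ is $\Theta(\epsilon^{-2}\ln n)$.

The game has a small set $D$ of *controllers*. Along a permutation, the controllers who have arrived form a chain of subsets of $D$. We first construct test functions on $2^D$ that distinguish every distribution supported on $m$ chains from the Shapley distribution. We then pay a group of players according to each test. A *clock* prevents the groups from profiting by arriving when their tests are favourable.

Throughout this subsection, $n$ is large, $m\le n^{1/2-\eta}$, and implied constants may depend on $\eta$. Set
$$k=|D|=\lfloor n^{\eta/4}\rfloor,\qquad J=\lfloor\sqrt n/2\rfloor,$$
and let $d$ be the smallest even integer with $d\ge4/\eta$. Observe that
$$\epsilon_m\ge n^{-1/4+\eta/2}\sqrt{\ln n}. \tag{5}$$

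Let $\mu$ be the distribution on $2^D$ that chooses a size uniformly from $\{0,\dots,k\}$, and then a uniform set of that size. An *$m$-chain distribution* is a probability distribution $\nu$ on $2^D$ whose support is covered by $m$ chains under inclusion. We write $\nu(\psi)$ for the mean of a function $\psi$ under $\nu$.

Let $\mathcal M=\{T\subseteq D:k/4\le|T|\le3k/4\}$, so that $\mu(\mathcal M)\ge2/5$. For $T\in\mathcal M$ with $|T|=pk$, define the unit vectors
$$u_T=\frac{\mathbf 1_T-p\mathbf 1}{\sqrt{kp(1-p)}},\qquad U_T=u_T^{\otimes d}.$$
Put $U_T=0$ for $T\notin\mathcal M$. These vectors have three properties:

(a) $\langle U_T,U_{T'}\rangle\ge0$ for all $T,T'$.

(b) $\langle U_T,U_{T'}\rangle\ge3^{-d}$ whenever $T\subseteq T'$ and both lie in $\mathcal M$.

(c) $\mathbb E_{T\sim\mu}\langle U_T,U_{T'}\rangle=O(k^{-d/2})=O(n^{-1/2})$ for every $T'$.

Property (a) holds because $d$ is even. For the others, take $T,T'\in\mathcal M$ of sizes $pk$ and $p'k$, so that
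$$\langle u_T,u_{T'}\rangle=\frac{|T\cap T'|-kpp'}{k\sqrt{p(1-p)p'(1-p')}}.$$
If $T\subseteq T'$, this equals $\sqrt{p(1-p')/(p'(1-p))}\ge1/3$, which gives (b). If $T$ is uniform of a given size, the numerator has $d$th moment $O(k^{d/2})$, by Hoeffding's inequality without replacement. The denominator is at least $3k/16$, which gives (c).

For a standard Gaussian vector $\Gamma$ in $(\mathbb R^k)^{\otimes d}$, define the random test
$$\psi_\Gamma(T)=\tfrac12+\tfrac16\big[\langle\Gamma,U_T\rangle\big]_3\in[0,1].$$

**Lemma 1.** *Let $\nu$ be an $m$-chain distribution with $\nu(\mathcal M)\ge1/4$, and let $0<\alpha\le1$. Then*
$$\Pr\Big(\mu(\psi_\Gamma)-\nu(\psi_\Gamma)\ge\frac{\alpha}{96}\Big)\ge\frac1{16}\exp(-3^d\alpha^2m).$$

*Proof.* Let $\Sigma$ be the part of the support of $\nu$ that lies in $\mathcal M$, and partition it into at most $m$ chains $\Sigma_t$. Let $y=\sum_{T\in\Sigma}\rho_TU_T$ be the point of least norm in the convex hull of $\{U_T:T\in\Sigma\}$. By (a), (b) and the Cauchy–Schwarz inequality,
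$$\|y\|^2\ge3^{-d}\sum_t\Big(\sum_{T\in\Sigma_t}\rho_T\Big)^2\ge\frac{3^{-d}}m.$$
By minimality, $\langle y,U_T\rangle\ge\|y\|^2$ for $T\in\Sigma$. Hence $h=y/\|y\|^2$ satisfies $\|h\|^2\le3^dm$ and $\langle h,U_T\rangle\ge1$ on $\Sigma$. Moreover, (a) gives $\langle h,U_T\rangle\ge0$ for all $T$, and (c) gives
$$\mathbb E_{T\sim\mu}\langle h,U_T\rangle=O(mn^{-1/2})\le1/16.$$

Call $T\in\Sigma$ *good* if $|\langle\Gamma,U_T\rangle|\le2$. Each $T\in\Sigma$ is good with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ the good sets have $\nu$-mass at least $\nu(\mathcal M)/2\ge1/8$. This event is invariant under $\Gamma\mapsto-\Gamma$, while $X(\Gamma)=\mu(\psi_\Gamma)-\nu(\psi_\Gamma)$ is odd. Therefore its intersection $A$ with $\{X\ge0\}$ has probability at least $1/4$.

Take $\Gamma\in A$ and replace it by $\Gamma-\alpha h$. The test increases nowhere, and decreases by at least $\alpha/6$ on each good set. Thus its $\nu$-mean falls by at least $\alpha/48$, while its $\mu$-mean falls by at most $\alpha/96$. It follows that $X\ge\alpha/96$ on $A'=A-\alpha h$. Finally, by a change of measure and the Cauchy–Schwarz inequality,
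$$\tfrac14\le\Pr(A)=\mathbb E\Big[\mathbf 1_{A'}(\Gamma)\,e^{-\alpha\langle h,\Gamma\rangle-\alpha^2\|h\|^2/2}\Big]\le\Pr(A')^{1/2}e^{\alpha^2\|h\|^2/2}.\qquad\square$$

**Lemma 2.** *There are $c_0=c_0(\eta)>0$ and functions $\psi_1,\dots,\psi_J:2^D\to[0,1]$ such that, for every $m\le n^{1/2-\eta}$ and every $m$-chain distribution $\nu$, some $j$ satisfies $\mu(\psi_j)-\nu(\psi_j)\ge c_0\epsilon_m$.*

*Proof.* Take $\psi_J=\mathbf 1_{\mathcal M}$, and let the other tests be independent copies of $\psi_\Gamma$. Put $\alpha_m=\epsilon_m\sqrt{\eta/(4\cdot3^d)}$.

First consider only those $m$-chain distributions whose probabilities are multiples of $1/n$. Their number is at most
$$(k!)^m(n+1)^{m(k+1)}\le\exp(3mk\ln n)\le\exp(3n^{1/2-3\eta/4}\ln n).$$
If $\nu(\mathcal M)<1/4$, then $\psi_J$ gives a gap of at least $2/5-1/4\ge\alpha_m/96$. Otherwise, by Lemma 1, each random test gives a gap of at least $\alpha_m/96$ with probability at least $n^{-\eta/4}/16$. The probability that they all fail is then $\exp(-\Omega(n^{1/2-\eta/4}))$. A union bound over $m$ and $\nu$ shows that one choice of tests works for all these distributions.

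An arbitrary $m$-chain distribution can be rounded to one of them, without enlarging its support, at $\ell_1$-distance at most $m(k+1)/n\le n^{-1/2}$. By (5), this loss is $o(\epsilon_m)$, uniformly in $m$. $\square$

*Proof of Theorem 1.* Besides the controllers, take disjoint groups $G_1,\dots,G_J$ of $J$ players each, and a clock $H$ of $J^2$ players. This uses $k+2J^2\le n$ players, and the remaining ones are null. Define
$$v(C)=\sum_{j=1}^J\psi_j(C\cap D)\,[Y_j(C)]_w,\qquad Y_j(C)=|C\cap G_j|-\frac{|C\cap H|}{J},$$
where $w=2+\sqrt{J\ln n}$. The marginal contributions of group members lie in $[0,1]$, and those of clock members lie in $[-1,0]$. Hence only the controllers can have range above one.

We first bound the Shapley value of a player $i\in G_j$. In a uniform permutation, $P_i^\pi\cap D$ has distribution $\mu$. Given $\tau_i=p$, the variable $Y_j(P_i^\pi)$ has mean $-p$, and is a sum of independent terms whose squared ranges total $J$. By Hoeffding's inequality, $|Y_j(P_i^\pi)|\le w-1$ except with probability at most $2/n^2$. When this holds, $x_i^\pi=\psi_j(P_i^\pi\cap D)$. Therefore
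$$\phi_i\ge\mu(\psi_j)-2/n^2. \tag{6}$$

Now let $\pi$ be *any* permutation. The controllers cut it into $k+1$ phases. Consider the phase in which the controllers present are $T$, and let $n_T$ be the number of clock members who arrive in it. During this phase, $[Y_j]_w$ has a net increase of at most $2w$, and its decreases total at most $n_T/J$. Its increases therefore total at most $2w+n_T/J$. The members of $G_j$ receive exactly these increases, multiplied by $\psi_j(T)$. Summing over the phases gives
$$\frac1J\sum_{i\in G_j}x_i^\pi\le\nu_\pi(\psi_j)+\frac{2w(k+1)}J,\qquad\text{where }\ \nu_\pi(T)=\frac{n_T}{J^2}. \tag{7}$$
Here $\nu_\pi$ is a $1$-chain distribution that does not depend on $j$.

Given an $m$-permutation estimate, apply Lemma 2 to $\nu=\sum_t\lambda_t\nu_{\pi_t}$. For the resulting $j$, inequalities (6) and (7) yield
$$\frac1J\sum_{i\in G_j}(\phi_i-\hat\phi_i)\ge c_0\epsilon_m-\frac2{n^2}-\frac{2w(k+1)}J.$$
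The subtracted terms are $O(n^{-1/4+\eta/4}\sqrt{\ln n})$, which is $o(\epsilon_m)$ by (5). Hence some member of $G_j$ is underpaid by at least $c_0\epsilon_m/2$. Adding a sufficiently large multiple of $|C|$ to $v(C)$ makes the game monotone. $\square$

### 4.2 Bounding the error relative to the largest range

The construction above allows the controllers to have large ranges. The next theorem shows that this cannot be avoided.

**Theorem 2.** *There is an absolute constant $\kappa$ such that, for every game with $n\ge2$ players and every $m\ge1$, some unweighted $m$-permutation estimate satisfies*
$$\|\hat\phi-\phi\|_\infty\le\kappa\,r\Big(\frac{\ln^2n}{m}\Big)^{2/3}.$$

The proof associates a weighted graph with the game. We show that payoff can be transferred along its edges while staying very close to the Weber set. We also show that uniform permutations can be coupled so that their error is small once it has been averaged over the graph. A few additional permutations then carry out this averaging.

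The case $r=0$ is trivial. By scaling and subtracting an additive game, we assume that $r=1$ and $\phi=0$, so that $|g_i|\le1$. Implied constants in this subsection are absolute.

For $0<p<1$, put $\chi_j(C)=(\mathbf 1[j\in C]-p)/\sqrt{p(1-p)}$ and $\chi_T=\prod_{j\in T}\chi_j$. The functions $\chi_T$ form an orthonormal basis under $\mathbb E_p$. Expanding $v$ in this basis gives
$$g_i=\sum_{T\ni i}c_p(T)\chi_{T\setminus\{i\}},\qquad c_p(T)=\frac{\mathbb E_p[v\chi_T]}{\sqrt{p(1-p)}}. \tag{8}$$
The coefficient $c_p(T)$ is the same for all $i\in T$, and $\sum_{T\ni i}c_p(T)^2\le1$. Define symmetric edge weights and their Laplacian by
$$a_{ij}=\int_0^1\sum_{T\supseteq\{i,j\}}\frac{c_p(T)^2}{|T|}\,dp\quad(i\ne j),\qquad (Lz)_i=\sum_{j\ne i}a_{ij}(z_i-z_j).$$

**Lemma 3.** *If $\gamma\ge2$ and $\|z\|_\infty\le1/(4\gamma)$, then some $y\in W$ satisfies $\|y-Lz\|_\infty\le3n2^{-\gamma}$.*

*Proof.* Let $\bar z_T$ be the average of $z$ over $T$, and define
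$$f_{i,p}=\sum_{T\ni i}(z_i-\bar z_T)\,c_p(T)\chi_{T\setminus\{i\}}.$$

We first show that $f_{i,p}$ is rarely large. Fix an order $\prec$ of $N$, and replace $\bar z_T$ by $z_{\max T}$ in this sum. The result is a transform of the martingale obtained from $g_i$ by revealing membership in the order $\prec$. The difference at $j\succ i$ is multiplied by $z_i-z_j$, and all other terms by zero. By (3), its $L^\gamma$ norm under $\mathbb E_p$ is at most $2\|z\|_\infty(\gamma-1)\le1/2$. Averaging over all orders recovers $f_{i,p}$. Hence
$$\mathbb E_p(-1-f_{i,p})_+\le\mathbb E_p|f_{i,p}|^\gamma\le2^{-\gamma}.$$

For $i\notin C$, define
$$F(C,i)=\int_0^1p^{|C|}(1-p)^{n-1-|C|}\,\big(1+f_{i,p}(C)\big)\,dp.$$
By the preceding bound, the negative values of $F$ have total magnitude at most $n2^{-\gamma}$. By (1) and (8),
$$\sum_{C\not\ni i}F(C,i)g_i(C)=\int_0^1\sum_{T\ni i}(z_i-\bar z_T)c_p(T)^2\,dp=(Lz)_i. \tag{9}$$
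Let $u$ be any other game, with marginal contributions $g_i^u$ and coefficients $c_p^u(T)$. Since its Shapley values sum to $u(N)$, we similarly obtain
$$\sum_i\sum_{C\not\ni i}F(C,i)g_i^u(C)=u(N)+\int_0^1\sum_{T\ne\emptyset}c_p(T)c_p^u(T)\sum_{i\in T}(z_i-\bar z_T)\,dp=u(N). \tag{10}$$

Now fix $\theta$ with $\|\theta\|_1\le1$. Let $u(C)$ be the maximum of $\sum_{i\in C}\theta_ig_i(P_i^\pi)$ over all orderings $\pi$ of $C$. Then $|u|\le1$ and $u(N)=\max_{y\in W}\langle\theta,y\rangle$. Since a player $i\notin C$ can be appended to an optimal ordering of $C$, we have
$$0\le g_i^u(C)-\theta_ig_i(C)\le3.$$
Multiplying by $F(C,i)$, summing, and using (9) and (10) gives
$$\max_{y\in W}\langle\theta,y\rangle-\langle\theta,Lz\rangle\ge-3n2^{-\gamma}.$$
As this holds whenever $\|\theta\|_1\le1$, the lemma follows from the separation theorem. $\square$

For an integer $b\ge1$, we average over the graph using the symmetric matrix $Q=(I+bL)^{-1}$, which exists because $L$ is positive semidefinite. For a probability vector $q$, define the following sum over ordered pairs:
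$$\mathcal D(q)=\sum_{j\ne l}a_{jl}\,(q_l-3q_j)_+.$$

**Lemma 4.** *Every row $q$ of $Q$ is a probability vector with $\mathcal D(q)\le(\ln n)/b$.*

*Proof.* The $i$th row satisfies $q+bLq=e_i$. At a coordinate $j$ where $q$ is smallest, $(Lq)_j\le0$, and so $q_j\ge0$. Summing the coordinates gives $\sum_jq_j=1$.

If $q_j=0$, the same equation forces $j\ne i$ and $a_{jl}q_l=0$ for all $l\neq j$. We may therefore restrict all sums to the support of $q$. Taking the inner product of the equation with $\ln q$ gives
$$b\sum_{\{j,l\}}a_{jl}(q_l-q_j)\ln\frac{q_l}{q_j}=\ln q_i-\sum_jq_j\ln q_j\le\ln n.$$
Since $\ln3>1$, we have $(q_l-q_j)\ln(q_l/q_j)\ge(q_l-3q_j)_++(q_j-3q_l)_+$, which completes the proof. $\square$

**Lemma 5.** *There is a joint distribution of $b$ permutations, each uniformly distributed, such that $Y=\sum_{t=1}^bx^{\pi_t}$ satisfies*
$$\mathbb E\langle q,Y\rangle^2=O\big(\ln(nb)+b\,\mathcal D(q)\big)$$
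*for every probability vector $q$.*

*Proof.* Consider first a single uniform permutation $\pi$. Choose an independent uniform order $\prec$ of the players. Reveal the first binary digits of their arrival times in the order $\prec$, then the second digits, and so on. When digit $h$ of player $j$ is revealed, the conditional expectation of $x^\pi$ changes by $\pm\Delta_{jh}$. The sign is given by the digit, and the vector $\Delta_{jh}$ is determined by $\prec$ and the earlier digits. We claim that
$$\|\Delta_{jh}\|\le3\quad\text{always}, \tag{11}$$
$$\sum_h\mathbb E[\Delta_{jh}(l)^2]\le2a_{jl}\quad\text{for }l\ne j. \tag{12}$$

*Proof of (11).* Given the earlier digits, the arrival times are independent and uniform on dyadic intervals. Let $B$ be the interval of $j$. The interval of any other player is $B$, one of the two halves of $B$, or disjoint from $B$. Let $p_l(s)$ be the conditional probability that $\tau_l<s$. For $l\ne j$, put
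$$\beta_l(s)=\mathbb E\big[v(C\cup\{j,l\})-v(C\cup\{j\})-v(C\cup\{l\})+v(C)\big],$$
where $C$ contains each $i\notin\{j,l\}$ independently with probability $p_i(s)$.

Given $\tau_l=s$, the mean of $x_l^\pi$ is affine in $\Pr(\tau_j<s)$, with slope $\beta_l(s)$. Switching the new digit changes this probability by at most one, and only for $s\in B$. Hence
$$2|\Delta_{jh}(l)|\le\int_B|\beta_l(s)|\,dp_l(s).$$
On the other hand, $\sqrt{p_l(s)(1-p_l(s))}\,\beta_l(s)$ is a degree-one coefficient of $g_j$ under the product measure with probabilities $p_i(s)$. By Bessel's inequality,
$$\sum_{l\ne j}p_l(s)(1-p_l(s))\beta_l(s)^2\le1.$$

Players with the same interval have the same function $p_l$. By Minkowski's inequality, the restriction of $2\Delta_{jh}$ to each of the three classes of players with intervals inside $B$ has norm at most $\int_0^1dp/\sqrt{p(1-p)}<3.2$. Also $2|\Delta_{jh}(j)|\le1$. Thus $4\|\Delta_{jh}\|^2\le3(3.2)^2+1$, which implies (11).

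*Proof of (12).* The new digit of $j$ is independent of the earlier digits and $\tau_l$. By Jensen's inequality, revealing $\tau_l$ in advance can therefore only increase the second moment of the increment of $x_l^\pi$ at this step. Given $\tau_l=p$, equation (8) reads
$$x_l^\pi=\sum_{T\ni l}c_p(T)\chi_{T\setminus\{l\}},$$
where each $\chi_i$ is a centred function of $\tau_i$ alone.

Fix $\prec$. At a digit of $j$, the increment of the conditional expectation of $\chi_{T\setminus\{l\}}$ vanishes if $j\notin T$. Otherwise it is a product, over $i\in T\setminus\{l\}$, of centred functions of $\tau_i$. Increments belonging to different sets $T$ are therefore orthogonal.

For a fixed $T$ with $|T|\ge2$, the second moments of the increments, summed over all players and digits, are at most $\mathbb E_p[\chi_{T\setminus\{l\}}^2]=1$. After averaging over $\prec$, the members of $T\setminus\{l\}$ have equal shares of this sum. The share of $j$ is thus at most $1/(|T|-1)\le2/|T|$. Multiplying by $c_p(T)^2$, summing over $T$ and integrating over $p$ proves (12).

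*The coupling.* Let $h^*=\lceil\log_2(b^3n^2)\rceil$, and generate the permutations as follows.

> **Algorithm 1: Balanced Batch of Permutations**
>
> 1. Draw one uniform order $\prec$ of the players.
> 2. For $h=1,\dots,h^*$, and for each player $j$ in the order $\prec$:
>    - compute $\Delta^t=\Delta_{jh}$ from the digits of permutation $t$, for $t=1,\dots,b$;
>    - draw signs $\sigma_t$ satisfying (4) for the vectors $(\Delta^t,e_t)/\sqrt{10}\in\mathbb R^{n+b}$;
>    - use $\sigma_t$ as digit $h$ of player $j$ in permutation $t$.
> 3. Draw all remaining digits independently, and sort the arrival times.

The vectors have norm at most one by (11). By the last $b$ coordinates in (4), every $\sigma_t$ has mean zero given the entire past. The digits of each individual permutation are therefore independent, fair, and independent of $\prec$. Hence each permutation is uniform and satisfies (12).

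At step $(j,h)$, apply (4) with $\theta=(\theta',\theta'')$, where
$$\theta'_l=\min\{q_l,3q_j\},\qquad \theta''_t=\langle q-\theta',\Delta^t\rangle.$$
We have $\|\theta'\|^2\le3q_j$. By the Cauchy–Schwarz inequality, $(\theta_t'')^2\le\sum_{l\ne j}(q_l-3q_j)_+\Delta^t(l)^2$. Conditionally on the past, this gives
$$\mathbb E\Big\langle q,\sum_t\sigma_t\Delta^t\Big\rangle^2\le400\Big(3q_j+\sum_t\sum_{l\ne j}(q_l-3q_j)_+\Delta^t(l)^2\Big).$$

Let $\bar Y$ be the sum of the increments $\sum_t\sigma_t\Delta^t$ over all steps. Since $\phi=0$, it is the conditional mean of $Y$ after step 2. The increments are martingale differences, so (12) yields
$$\mathbb E\langle q,\bar Y\rangle^2\le400\big(3h^*+2b\,\mathcal D(q)\big).$$
Finally, $Y=\bar Y$ unless two players in some permutation share their first $h^*$ digits. This has probability at most $bn^22^{-h^*}\le b^{-2}$. As $|\langle q,Y-\bar Y\rangle|\le b$, we have $\mathbb E\langle q,Y-\bar Y\rangle^2\le1$, and the lemma follows. $\square$

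*Proof of Theorem 2.* Let $\ell=\ln(4n)$, and let $A$ be a sufficiently large absolute constant. If $m\le A\ell^5$, then (2) suffices, because
$$\sqrt{\ell/m}=(\ell^2/m)^{2/3}(m/\ell^5)^{1/6}.$$
If $m\ge n^3$, write $\phi$ as a convex combination of at most $n+1$ marginal vectors, and round the weights to multiples of $1/m$ with the same sum. The error is at most $(n+1)/m=O(m^{-2/3})$.

Suppose then that $A\ell^5<m<n^3$, and set
$$b=\lceil(m/\ell^2)^{1/3}\rceil,\qquad \Lambda=\ell^{4/3}m^{1/3},\qquad \gamma=\log_2(3nm)=O(\ell).$$
We must find $m$ marginal vectors whose sum has $\ell_\infty$-norm $O(\Lambda)$.

For one batch from Lemma 5, each coordinate of $QY$ is centred and bounded by $b$. By Lemmas 4 and 5, its variance is $O(\ell)$. Let $Z$ be the sum of the marginal vectors in any fixed number, at most $m/b$, of independent batches. By Bernstein's inequality and a union bound, some outcome satisfies $\|QZ\|_\infty=O(\ell\sqrt{m/b}+b\ell)$. That is,
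$$\|QZ\|_\infty\le\kappa_1\Lambda \tag{13}$$
for an absolute constant $\kappa_1$ that does not depend on $A$.

Let $R$ be the least integer such that $R\ge4\gamma b\kappa_1\Lambda$ and $b$ divides $m-R$. Then $R=O(\ell^{5/3}m^{2/3})$, so $R\le m$ if $A$ is large enough. Fix $(m-R)/b$ batches satisfying (13), and put $z=-bQZ/R$. Then $\|z\|_\infty\le1/(4\gamma)$, and
$$Z=(I+bL)QZ=QZ-R\,Lz.$$

By Lemma 3, some $y\in W$ has $\|y-Lz\|_\infty\le1/m$. By (2), there are $R$ further permutations whose marginal vectors have a sum $Z'$ with $\|Z'-Ry\|_\infty\le\sqrt{R\ell}$. We now have $m$ permutations in total, and
$$\|Z+Z'\|_\infty\le\|QZ\|_\infty+R\|y-Lz\|_\infty+\|Z'-Ry\|_\infty\le\kappa_1\Lambda+1+\sqrt{R\ell}=O(\Lambda).$$
Dividing by $m$ completes the proof. $\square$

## 5 Optimally Chosen Permutations in Convex Games

In a convex game, a player's marginal contribution can only grow as it moves later in the order. This gives enough control to attain the rate $1/m$, even relative to each player's own range.

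**Theorem 3.** *For every convex or concave game and every $m\ge1$, some unweighted $m$-permutation estimate satisfies $|\hat\phi_i-\phi_i|\le r_i/m$ for all $i$. Conversely, there is a convex $n$-player game with all $r_i=1$ in which every $m$-permutation estimate has $\|\hat\phi-\phi\|_\infty\ge1/m-1/n$.*

*Proof.* Replacing $v$ by $-v$ if necessary, assume that $v$ is convex. Write $y(C)=\sum_{i\in C}y_i$. The core is the polytope defined by $y(C)\ge v(C)$ for all $C$ and $y(N)=v(N)$. It contains every marginal vector [17], and hence contains $\phi$. Choose a vertex $(y^1,\dots,y^m)$ of the non-empty polytope of $m$-tuples of core points with sum $m\phi$.

Call $C$ *tight* for $y^t$ if $y^t(C)=v(C)$. By convexity, the tight sets are closed under union and intersection. For each $t$, take a maximal chain of tight sets from $\emptyset$ to $N$, and call its successive differences the *blocks* of $t$. No tight set $X$ splits a block $C'\setminus C$, since otherwise $C\cup(X\cap C')$ would extend the chain. Hence a sufficiently small transfer between two members of a block keeps $y^t$ in the core. Moreover, for $i\in C'\setminus C$, the core inequalities give
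$$g_i(C)\le y_i^t\le g_i(C'). \tag{14}$$

Form the bipartite graph that joins each player to the $m$ blocks containing it, treating blocks of different $t$ as distinct nodes. Suppose that it contains a cycle. Within each block on the cycle, transfer $\delta$ from the preceding player to the following one. This non-zero perturbation preserves $\sum_ty^t$, and is feasible for small $\delta$ of either sign. That contradicts the choice of a vertex, so the graph is a forest.

Each permutation $\pi_t$ will list the blocks of $t$ in the order of their chain. The order inside a block affects only the marginal contributions of its own members. By (14), any such order gives $|x_i^{\pi_t}-y_i^t|\le r_i$. This difference is non-positive if $i$ is first in its block, and non-negative if $i$ is last.

Root each tree at a player, and process the players from the root downwards. When player $i$ is reached, only its parent block, if it has one, has been ordered among the blocks containing it. Its accumulated difference therefore lies in $[-r_i,r_i]$. Go through its child blocks in turn. Place $i$ first if the accumulated difference is non-negative, and last otherwise, and order the other members arbitrarily. The accumulated difference stays in $[-r_i,r_i]$. At the end, $|\sum_tx_i^{\pi_t}-m\phi_i|\le r_i$, as required.

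For the converse, let $v(N)=1$ and $v(C)=0$ otherwise. Each marginal vector gives $1$ to the last player and $0$ to the others. Some weight is at least $1/m$, so some player has $\hat\phi_i\ge1/m$, while $\phi_i=1/n$. $\square$

## 6 Conclusions and Future Work

We have studied how well the Shapley value can be approximated by a convex combination of $m$ shared permutations chosen with full knowledge of the game. Relative to each player's own range, the Hoeffding bound of Maleki *et al.*, combined with a union bound, is optimal up to a constant for $\ln n\le m\le n^{1/2-\eta}$. Relative to the largest range, the rate improves to $m^{-2/3}$ up to logarithmic factors. In convex and concave games, the sharp bound is $r_i/m$.

Three questions remain open. First, for the largest range, our results place the optimal exponent between $2/3$ and $1$, but do not determine it. Second, Theorem 1 stops just short of $m=\sqrt n$, and does not cover negative weights. Third, it would be useful to know for which classes of games the permutations of Theorem 2 can be found efficiently.
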